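# Dissipativity-Preserving Model Reduction by Moment Matching for Nonlinear Parametric Systems with Quasi-Periodic Signal Generators

Claude

*Autonomous unpublished manuscript*

**Abstract—** The preservation of stability and dissipativity in moment matching is studied for smooth nonlinear multivariable systems with a smooth moment and parameters in a compact set. The signal generator is linear, observable, quasi-periodic and of order $\nu$. The supply rate is of $(\mathcal Q,\mathcal S,\mathcal R)$ type, with $\mathcal Q\preceq0$ and $\mathcal R\succeq0$. If the mean steady-state supply has a positive margin, a model of order $\nu$ is constructed from the moment alone. It is globally dissipative and converges exponentially to the matched steady state from every initial condition. A non-negative margin is necessary at any order. If the incremental margin is positive, a globally incrementally dissipative and contracting model is obtained, with $\nu+\operatorname{rank}\mathcal S$ states when $\mathcal S$ is constant. For incremental passivity and any non-constant generator that excites all inputs, this order is optimal in the worst case among smooth models without feedthrough whose storage has quadratic upper and lower bounds. A data-driven version is given for non-degenerate supply rates.

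*Index Terms—* Model reduction, parametric systems, moment matching, dissipativity, data-driven.

## I. Introduction

Large-scale dynamical models are routinely replaced by models of lower order for simulation and design [1]. In moment matching, the reduced-order model reproduces the steady-state response to the inputs produced by a signal generator [2]. This response is described by the moment, which can be estimated from input-output measurements [3]. If the model is to be interconnected with other systems, it should also inherit the stability and dissipativity of the system it replaces.

For linear systems, passivity can be retained by interpolating at spectral zeros [4], [5] or by exploiting a port-Hamiltonian structure [6]. The closest result to ours is due to Zhang, Mao, Shakib and Scarciotti [7, Theorem 3], who also credit an earlier non-parametric method. For a minimal, linear, single-input single-output parametric system, they select a model of order $\nu$ that preserves stability or $(\mathcal Q,\mathcal S,\mathcal R)$-dissipativity. The selection requires a full-order storage matrix $\mathcal X(p)$ and the exact solution $\Pi(p)$ of a full-order Sylvester equation. Moment matching is guaranteed only at those parameter values for which an additional spectral condition holds. The data-driven and nonlinear models of [7] carry no dissipativity guarantee.

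For nonlinear systems, local passivity and gain constraints were related in [2] to the solvability of partial differential inequalities. Port-Hamiltonian systems were treated in [8], and global stability was preserved for convergent Lur'e systems in [9]. Recent work addresses the computation of the moment [10], its use with quadratic manifolds [11], and its definition [12]. Dissipativity relative to a class of periodic inputs was characterised through the steady-state response in [13].

Incremental dissipativity coincides with dissipativity for linear systems, but it is much more restrictive for nonlinear state-space models [14]. For this reason, it is imposed in [15] on kernel-based input-output operators instead. To our knowledge, no earlier method matches a general nonlinear moment with a model of order independent of the system that is both globally dissipative, or incrementally dissipative, and globally convergent to the steady state.

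**Contributions.** We consider smooth systems with a smooth moment, a compact parameter set, an observable linear generator with semisimple imaginary eigenvalues, and $\mathcal Q\preceq0$, $\mathcal R\succeq0$. We associate two margins with the moment. They are non-negative for dissipative and for incrementally dissipative systems, respectively (Lemma 1).

1. If the first margin is positive, we construct a globally dissipative model of order $\nu$ whose matched steady state is globally exponentially attractive, for all parameter values (Theorem 3). Only the moment is used. In this setting, the result extends [7, Theorem 3] to nonlinear multivariable systems and dispenses with $\mathcal X$, $\Pi$, minimality and the spectral condition.
2. If the second margin is positive, we construct a globally incrementally dissipative and contracting model (Theorem 5). Its order is $\nu$ for the incremental $L_2$-gain and $\nu+m$ for incremental passivity with $m$ inputs.
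3. For every non-constant generator that excites all inputs, the order $\nu+m$ is optimal in the worst case among smooth models without feedthrough whose storage has quadratic upper and lower bounds (Theorem 6).
4. If $\mathcal R+\mathcal S\mathcal S^\top\succ0$, finitely many noisy samples yield a model that is exactly stable and dissipative, with a bound on the moment error (Theorem 7).

The result in [7] also allows interpolation points off the imaginary axis, other signs of $\mathcal Q$, and a zero margin, and we do not supersede it in those cases. For a zero margin, our conclusion can fail (Remark 1). Our models use a small gain, so their transients may be slow, and their accuracy is guaranteed only in steady state.

**Organisation.** Section II introduces the moment, the margins and an averaging lemma. Section III contains the constructions, the lower bound, the data-driven version and an illustration. Section IV concludes the paper.

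**Notation.** The Euclidean norm and its induced norms are written $|\cdot|$, and $|v|_\Gamma^2=v^\top\Gamma v$. The spectrum of $A$ is $\sigma(A)$, and $\iota$ is the imaginary unit. A mapping is smooth on a set if it is $C^\infty$ on a neighbourhood of that set. The derivative with respect to the state argument is $\partial$, and $\partial Y[z]$ is the derivative of $Y$ in the direction $z$. We write $\Delta x=x_1-x_2$, and often omit the argument $p$. The letters $c$ and $C$ stand for positive constants that may change between occurrences. They never depend on $p$, on states or on inputs. Within proofs, they do not depend on the gain $\varepsilon$ either.

## II. Moment Matching for Dissipative Parametric Systems

This section recalls the parametric moment and derives the constraint that dissipativity places on it.

### A. Notion of Parametric Moment and Moment Matching

Consider the system
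$$\dot x=f(x,u,p),\qquad y=h(x,p),\tag{1}$$
with $x\in\mathbb R^n$, piecewise continuous input $u\in\mathbb R^m$, output $y\in\mathbb R^r$, and a constant parameter $p$ in a compact set $\mathcal P\subset\mathbb R^{n_p}$. The mappings $f$ and $h$ are smooth, with $f(0,0,p)=0$ and $h(0,p)=0$. A *model* is a system of the same form and of any order. In particular, it has no feedthrough. The signal generator is
$$\dot\omega=S\omega,\qquad u=L\omega,\qquad \omega\in\mathbb R^\nu.\tag{2}$$

**Assumption 1.** The pair $(S,L)$ is observable, and $S$ is diagonalisable over $\mathbb C$ with all its eigenvalues on the imaginary axis.

The closure $\mathbb T$ of $\{e^{St}:t\in\mathbb R\}$ is then a compact abelian group. Let $d\theta$ be its Haar probability measure. By the Kronecker–Weyl theorem,
$$\lim_{T\to\infty}\frac1T\int_0^T\varphi(e^{St})\,dt=\int_{\mathbb T}\varphi(\theta)\,d\theta\tag{3}$$
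for every continuous $\varphi$. The matrix $\mathcal G=\int_{\mathbb T}\theta^\top L^\top L\theta\,d\theta$ is positive definite by observability, and $\theta^\top\mathcal G\theta=\mathcal G$ on $\mathbb T$. We use the coordinates $\mathcal G^{1/2}\omega$ throughout. Then every $\theta\in\mathbb T$ is orthogonal and
$$S^\top=-S,\qquad \int_{\mathbb T}\theta^\top L^\top L\theta\,d\theta=I.\tag{4}$$
Fix any $\rho>0$ and let $\Omega=\{\omega:|\omega|\le\rho\}$.

**Assumption 2.** There is a smooth $\pi:\Omega\times\mathcal P\to\mathbb R^n$ such that $\pi(0,p)=0$ and $\partial\pi(\omega,p)S\omega=f(\pi(\omega,p),L\omega,p)$.

As in [7], the mapping $\kappa(\omega,p)=h(\pi(\omega,p),p)$ is the *parametric moment*. It belongs to the space $\mathcal K$ of smooth mappings $\Omega\times\mathcal P\to\mathbb R^r$ that vanish at $\omega=0$.

**Definition 1.** A model with state $\chi$ *matches $\kappa\in\mathcal K$ globally* if it satisfies Assumption 2 with some mapping $q$ in place of $\pi$, the resulting moment is $\kappa$, and there are $C,\lambda>0$ such that its response to (2) satisfies
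$$|\chi(t)-q(\omega(t),p)|\le Ce^{-\lambda t}|\chi(0)-q(\omega(0),p)|\tag{5}$$
for all $t\ge0$, all $p\in\mathcal P$, all $\omega(0)\in\Omega$ and every $\chi(0)$.

With $\omega(0)=0$, (5) is global exponential stability of the origin. It also implies that $q$ is unique, which is the nonlinear counterpart of the spectral condition in [7]. Indeed, if $\tilde q$ is another solution, apply (5) with $\omega(0)=e^{-St}\omega$ and $\chi(0)=\tilde q(\omega(0))$, and let $t\to\infty$.

### B. Notion of Dissipation Margin

Consider the supply rate
$$w(u,y,p)=y^\top\mathcal Q(p)y+2u^\top\mathcal S(p)y+u^\top\mathcal R(p)u.$$

**Assumption 3.** The mappings $\mathcal Q,\mathcal S,\mathcal R$ are smooth, with $\mathcal Q=\mathcal Q^\top\preceq0$ and $\mathcal R=\mathcal R^\top\succeq0$ on $\mathcal P$.

This covers passivity, $w=u^\top y$, and the $L_2$-gain, $w=\gamma^2|u|^2-|y|^2$.

**Definition 2.** System (1) is *dissipative* if there is a finite storage function $V(x,p)\ge0$ such that, for all $p$, all solutions and all $t_1\le t_2$,
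$$V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}w(u,y)\,dt.$$
It is *incrementally dissipative* if the same holds for all pairs of solutions, with storage $V(x_1,x_2,p)\ge0$ and supply $w(\Delta u,\Delta y)$. The property is *strict* if $c|x|^2$ (respectively, $c|\Delta x|^2$) can be subtracted from the supply. The storage is *regular* if it lies between two positive multiples of $|x|^2$ (respectively, $|\Delta x|^2$), uniformly in $p$.

**Definition 3.** For $\kappa\in\mathcal K$, $p\in\mathcal P$ and distinct $\omega_1,\omega_2\in\Omega$, consider
$$\frac1{|\Delta\omega|^2}\int_{\mathbb T}w\big(L\theta\Delta\omega,\ \kappa(\theta\omega_1,p)-\kappa(\theta\omega_2,p),\ p\big)\,d\theta.\tag{6}$$
The infimum of (6) over $\omega_1,\omega_2,p$ is the *incremental margin* $\alpha_\Delta(\kappa)$. The infimum restricted to $\omega_2=0$ is the *margin* $\alpha(\kappa)$.

For a linear single-input single-output system with transfer function $W$ and no eigenvalue in $\sigma(S)$, expanding $\omega$ in eigenvectors of $S$ gives
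$$\alpha=\alpha_\Delta=\min_{p\in\mathcal P,\ s\in\sigma(S)}\big(\mathcal Q|W(s,p)|^2+2\mathcal S\operatorname{Re}W(s,p)+\mathcal R\big).$$
A positive margin then means that the frequency-domain inequality is strict at the interpolation points.

The first statement below is the usual steady-state consequence of dissipativity; compare [13].

**Lemma 1.** Suppose Assumptions 1–3 hold, and let $\kappa$ be the moment of (1).

1. If (1) is dissipative, then $\alpha(\kappa)\ge0$. If it is incrementally dissipative, then $\alpha_\Delta(\kappa)\ge0$.
2. The corresponding margin is positive if the property holds with $\mathcal R-cI$ in place of $\mathcal R$.
3. It is also positive if the property is strict and $|f(x,u_1,p)-f(x,u_2,p)|\ge c|\Delta u|$ for all $p\in\mathcal P$, $x\in\pi(\Omega,p)$ and $u_1,u_2\in L\Omega$.

*Proof.* Consider the solutions $x_i(t)=\pi(e^{St}\omega_i)$, taking $\omega_2=0$ in the non-incremental case. Write $\langle\cdot\rangle$ for the time average. Dividing the dissipation inequality on $[0,T]$ by $T$ and using $V\ge0$ gives $\langle w(\Delta u,\Delta y)\rangle\ge0$. By (3), this is statement 1. Statement 2 follows in the same way, since $\langle|\Delta u|^2\rangle=|\Delta\omega|^2$ by (4).

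In the strict case we obtain $\langle w(\Delta u,\Delta y)\rangle\ge c\langle|\Delta x|^2\rangle$. By smoothness of $\pi$, the signals $\Delta x$, $\Delta\dot x$ and $\Delta\ddot x$ are bounded by $C|\Delta\omega|$. The condition on $f$ gives $c|\Delta u|\le|\Delta\dot x|+C|\Delta x|$, and integration by parts gives $\langle|\Delta\dot x|^2\rangle=-\langle\Delta x^\top\Delta\ddot x\rangle$. Hence
$$|\Delta\omega|^2=\langle|\Delta u|^2\rangle\le C|\Delta\omega|\,\langle|\Delta x|^2\rangle^{1/2},$$
which proves statement 3. ∎

The condition on $f$ holds for every input-affine system whose input matrix has full column rank.

### C. Averaging Along the Signal Generator

Let $\mathcal F$ be the class of smooth matrix-valued mappings $F$ on $\mathbb R^\nu\times\mathcal P$ for which $|F|+(1+|\xi|)|\partial F|$ is bounded. This class is closed under sums and products. For $F$ of size $\nu\times\nu$, define
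$$\bar F(\xi)=\int_{\mathbb T}\theta^\top F(\theta\xi)\theta\,d\theta,\qquad \mathcal LF=\partial F[S\xi]+S^\top F+FS.$$
We use the classical correction term of averaging theory [16], in a form that is uniform on the whole state space.

**Lemma 2.** Suppose Assumption 1 holds. Let $F\in\mathcal F$ be symmetric and let $\eta>0$. For all sufficiently large $T$, the symmetric mapping
$$Y(\xi)=-\frac1T\int_0^T(T-t)\,e^{S^\top t}F(e^{St}\xi)e^{St}\,dt\tag{7}$$
belongs to $\mathcal F$ and satisfies $\mathcal LY\preceq F-\bar F+\eta I$ on $\mathbb R^\nu\times\mathcal P$.

*Proof.* Since $e^{St}$ is orthogonal, $Y\in\mathcal F$. The mapping $F_t(\xi)=e^{S^\top t}F(e^{St}\xi)e^{St}$ satisfies $\mathcal LF_t=dF_t/dt$. Integration by parts therefore gives
$$\mathcal LY=F-\frac1T\int_0^TF_t\,dt.$$
If $|\Delta\theta|\le1/2$, every point of the segment from $\theta_1\xi$ to $\theta_2\xi$ has norm at least $|\xi|/2$. Hence $|F(\theta_1\xi)-F(\theta_2\xi)|\le C|\Delta\theta|$. The functions $\theta\mapsto\theta^\top F(\theta\xi,p)\theta$, indexed by $(\xi,p)$, are thus uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem they form a totally bounded set, so (3) holds uniformly over them. ∎

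## III. Methods to Achieve Dissipativity-Preserving Moment Matching

We now prove converses of Lemma 1 in which the order of the model does not depend on $n$. The constructions apply to any $\kappa\in\mathcal K$ with a positive margin, whether it is an exact moment or an estimate.

### A. Stability- and Dissipativity-Preserving Reduction

Consider the family of models used in [2], [7],
$$\dot\xi=S\xi+\delta(\xi,p)(u-L\xi),\qquad \psi=\kappa(\xi,p).\tag{8}$$
Dissipativity constrains only the component of $\delta$ along the gradient of the storage. We use the other components to obtain global convergence.

**Theorem 3.** Suppose Assumptions 1 and 3 hold, and let $\kappa\in\mathcal K$ satisfy $\alpha(\kappa)>0$. Then there are a smooth extension of $\kappa$ to $\mathbb R^\nu\times\mathcal P$ and a smooth bounded $\delta$, given by (11) below, such that:

1. model (8) is strictly dissipative on $\mathbb R^\nu$, with a smooth regular storage;
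2. model (8) matches $\kappa$ globally.

The construction uses only $\kappa$, $(S,L)$ and $(\mathcal Q,\mathcal S,\mathcal R)$.

*Proof.* Let $a=\alpha(\kappa)/2$.

*Step 1: extension of the moment.* By continuity, there is $\rho'>\rho$ such that $\kappa$ is smooth for $|\xi|\le\rho'$ and
$$\int_{\mathbb T}w(L\theta\xi,\kappa(\theta\xi))\,d\theta\ge a|\xi|^2\tag{9}$$
on that ball. Choose a smooth positive radial function $\tau$ with $\tau=1$ on $\Omega$, $\tau(\xi)|\xi|\le\rho'$ everywhere, and $\tau(\xi)=\rho'/|\xi|$ for $|\xi|\ge\rho'$. Replace $\kappa(\xi)$ by $\kappa(\tau(\xi)\xi)/\tau(\xi)$. This leaves $\kappa$ unchanged on $\Omega$. Since $w$ is quadratic and $\tau(\theta\xi)=\tau(\xi)$, inequality (9) now holds on $\mathbb R^\nu$.

The extension is positively homogeneous of degree one outside a ball, so $\partial\kappa\in\mathcal F$. Write $\kappa(\xi)=K(\xi)\xi$, with $K(\xi)=\int_0^1\partial\kappa(t\xi)\,dt$. Then $K\in\mathcal F$, because $t/(1+t|\xi|)\le1/(1+|\xi|)$ for $t\in[0,1]$. Define
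$$F=K^\top\mathcal QK+L^\top\mathcal SK+K^\top\mathcal S^\top L+L^\top\mathcal RL,\qquad \Psi=\mathcal RL+\mathcal SK.$$
Then $\xi^\top F\xi=w(L\xi,\kappa(\xi))$, and (9) reads $\xi^\top\bar F(\xi)\xi\ge a|\xi|^2$.

*Step 2: direction of the gain.* For $k\ge0$, let
$$Z(\xi)=\frac{|\xi|^2I-\xi\xi^\top}{1+|\xi|^2},\qquad \delta_0=\Psi^\top+kZL^\top,\qquad M=\delta_0L+L^\top\delta_0^\top.$$
All three mappings belong to $\mathcal F$. We claim that, for $k$ large,
$$\bar M\succeq\tfrac a2I\quad\text{on }\mathbb R^\nu\times\mathcal P.\tag{10}$$
Let $M_0=\Psi^\top L+L^\top\Psi$. By Assumption 3,
$$M_0=F+L^\top\mathcal RL-K^\top\mathcal QK\succeq F,$$
so $\xi^\top\bar M_0(\xi)\xi\ge a|\xi|^2$. Moreover, $Z(\theta\xi)=\theta Z(\xi)\theta^\top$ and (4) give $\bar M=\bar M_0+2kZ$.

Letting $\xi\to0$ along rays shows that $\bar M_0(0)\succeq aI$. Since $\partial\bar M_0$ is bounded and $Z\succeq0$, there is $\rho_0>0$ such that (10) holds for $|\xi|\le\rho_0$ and every $k$. For $|\xi|\ge\rho_0$, decompose $z=z_1+z_2$, with $z_1$ parallel and $z_2$ orthogonal to $\xi$. Then
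$$z^\top\bar Mz\ge a|z_1|^2-2C|z_1||z_2|-C|z_2|^2+\frac{2k\rho_0^2}{1+\rho_0^2}|z_2|^2,$$
where $C=\sup|\bar M_0|$. By Young's inequality, this is at least $\frac a2|z|^2$ for $k$ large. Fix such a $k$.

*Step 3: dissipativity.* Let $Y$ be given by Lemma 2 for $F$ and $\eta=a/2$. Set
$$V(\xi)=\xi^\top\big(\varepsilon^{-1}I+Y(\xi)\big)\xi.$$
Then $\partial V=2\xi^\top(\varepsilon^{-1}I+E)$, where
$$E=Y+\tfrac12\Big[\tfrac{\partial Y}{\partial\xi_1}\xi\ \ \cdots\ \ \tfrac{\partial Y}{\partial\xi_\nu}\xi\Big]$$
is bounded because $Y\in\mathcal F$. For small $\varepsilon>0$, the storage $V$ is regular and
$$\delta=(\varepsilon^{-1}I+E)^{-1}\delta_0\tag{11}$$
is smooth and bounded, with $|\delta-\varepsilon\delta_0|\le C\varepsilon^2$.

Since $\xi^\top Z=0$, we have $\partial V\,\delta=2(\mathcal RL\xi+\mathcal S\kappa)^\top$. Since $S$ is skew-symmetric, $\partial V\,S\xi=\xi^\top(\mathcal LY)\xi$. With $v=u-L\xi$, it follows that
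$$\begin{aligned}\dot V&\le w(L\xi,\kappa)-\tfrac a2|\xi|^2+2v^\top(\mathcal RL\xi+\mathcal S\kappa)\\&=w(u,\psi)-\tfrac a2|\xi|^2-v^\top\mathcal Rv.\end{aligned}$$
This proves statement 1.

*Step 4: convergence.* The mapping $q(\omega)=\omega$ solves the invariance equation of (8) and yields the moment $\kappa$. Let $u=L\omega$ with $\omega(0)\in\Omega$, and let $e=\xi-\omega$. Then
$$\dot e=(S-\delta L)e,\qquad \dot\xi=S\xi-\delta Le.$$
Let $Y_1$ be given by Lemma 2 for $M$ and $\eta=a/4$, and set $V_e=e^\top(I+\varepsilon Y_1(\xi))e$. Differentiation gives
$$\dot V_e=-2e^\top\delta Le+\varepsilon e^\top(\mathcal LY_1)e-2\varepsilon e^\top Y_1\delta Le-\varepsilon e^\top\partial Y_1[\delta Le]\,e.$$
We have $|\delta|\le C\varepsilon$, and $|\partial Y_1(\xi)|\,|e|\le C(|\xi|+\rho)/(1+|\xi|)$ is bounded. Thus the last two terms are at most $C\varepsilon^2|e|^2$. By (10),
$$\dot V_e\le\varepsilon e^\top(\mathcal LY_1-M)e+C\varepsilon^2|e|^2\le-\big(\tfrac a4\varepsilon-C\varepsilon^2\big)|e|^2.$$
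For small $\varepsilon$ we obtain $\frac12|e|^2\le V_e\le\frac32|e|^2$ and $\dot V_e\le-\frac a8\varepsilon|e|^2$. This proves (5). ∎

For a linear system, $\kappa(\omega,p)=H(p)\omega$, where $H$ is the moment denoted by $\overline{C\Pi}$ in [7]. The model is then linear too.

**Corollary 4.** Suppose Assumptions 1 and 3 hold, and let $\kappa=H(p)\omega$ be smooth with $\alpha(\kappa)>0$. Let $Y(p)$ be given by (7), with $F$ as in Step 1 and $K=H$. For $T$ large and then $\varepsilon$ small, set
$$G=(\varepsilon^{-1}I+Y)^{-1}(\mathcal RL+\mathcal SH)^\top.$$
Then the model $\dot\xi=(S-GL)\xi+Gu$, $\psi=H\xi$ is strictly dissipative, and $S-G(p)L$ is Hurwitz. In particular, $\sigma(S)\cap\sigma(S-G(p)L)=\emptyset$ for all $p\in\mathcal P$.

*Proof.* In the previous proof, no modification of $\kappa$ is needed. Since $\bar M_0\succeq\bar F\succeq\alpha(\kappa)I$, we may take $k=0$. As $Y$ does not depend on $\xi$, we have $E=Y$, and (11) reduces to $G$. ∎

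**Remark 1.** The condition $\alpha>0$ in Corollary 4 cannot be weakened to $\alpha\ge0$. Consider the asymptotically stable system
$$W(s)=\frac{s^2+s+1}{s^3+2s^2+s+1}.$$
It is passive, since $\operatorname{Re}W(\iota\lambda)$ has the sign of $(1-\lambda^2)^2$, and $W(\iota)=-\iota$. An asymptotically stable linear model of order two has transfer function $(b_1s+b_0)/(s^2+a_1s+a_0)$, with $a_0,a_1>0$. Its real part at $\iota\lambda$ has the sign of $a_0b_0+(a_1b_1-b_0)\lambda^2$. If this expression is non-negative and vanishes at $\lambda=1$, then $b_0=b_1=0$. Hence no such passive model matches the moments at $\pm\iota$.

### B. Incremental-Dissipativity-Preserving Reduction

Let $d\le r$ be the dimension of the smallest subspace $\mathcal V\subset\mathbb R^r$ that contains the range of $\mathcal S(p)^\top$ for all $p\in\mathcal P$. If $\mathcal S$ is constant, then $d=\operatorname{rank}\mathcal S$. We combine a slow observer of the generator with $d$ fast states, which account for the cross term of the supply.

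**Theorem 5.** Suppose Assumptions 1 and 3 hold, and let $\kappa\in\mathcal K$ satisfy $\alpha_\Delta(\kappa)>0$. Then there is a model of order $\nu+d$, given by (13) below and built from $\kappa$, $(S,L)$ and $(\mathcal Q,\mathcal S,\mathcal R)$ only, such that:

1. it is strictly incrementally dissipative on $\mathbb R^{\nu+d}$, with a regular storage;
2. any two solutions with the same input satisfy $|\Delta\chi(t)|\le Ce^{-\lambda t}|\Delta\chi(0)|$, with $C,\lambda>0$ independent of the input and of $p$;
3. it matches $\kappa$ globally.

*Proof.* *Step 1: normalisation.* Letting $\omega_1\to\omega_2$ in (6), and using continuity at the boundary of $\Omega$, gives
$$\int_{\mathbb T}w\big(L\theta z,\partial\kappa(\theta\omega)\theta z\big)\,d\theta\ge\alpha_\Delta(\kappa)|z|^2,\qquad \omega\in\Omega,\ z\in\mathbb R^\nu.$$
Let $a=\alpha_\Delta(\kappa)/4$. For small $\mu>0$, the same inequality holds for $w_\mu=w-\mu|y|^2$, with right-hand side $2a|z|^2$.

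Use $\Xi y$ as the output, where $\Xi=(\mu I-\mathcal Q)^{1/2}$, and keep the symbols $y$, $\kappa$, $w$ for the transformed objects. This change is smooth and invertible on $\mathcal P$, and it is undone at the output of the final model. Let $U(p)\in\mathbb R^{r\times d}$ be a smooth orthonormal basis of $\Xi^{-1}\mathcal V$, and set $D=U^\top\Xi^{-1}\mathcal S^\top$. In the new output,
$$w_\mu(u,y)=|u|_{\mathcal R}^2+2y^\top UDu-|y|^2,\qquad w\ge w_\mu+c|y|^2.$$
Let $\Gamma=\operatorname{diag}(\mathcal R,I_d)$ and $\Lambda=\operatorname{col}(L,DL)$. For any vectors $u,g,e$, expansion gives
$$w_\mu(u,g+Ue)=|\operatorname{col}(u,e)|_\Gamma^2-|g|^2+2(U^\top g+e)^\top(Du-e).\tag{12}$$

Extend $g(\xi)=\kappa(\xi)-UDL\xi$ smoothly from $\Omega$ to $\mathbb R^\nu$, with support in a fixed ball, and extend $\kappa$ accordingly. Define
$$F=\Lambda^\top\Gamma\Lambda-\partial g^\top\partial g\in\mathcal F.$$
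By (12), $z^\top Fz=w_\mu(Lz,\partial\kappa\,z)$. Thus $\bar F\succeq2aI$ on $\Omega$, and $\bar F\succeq aI$ on a ball of some radius $\rho'>\rho$.

*Step 2: the model.* Choose a smooth convex function $b$ that vanishes on $\Omega$, has a bounded Hessian, and satisfies $\nabla^2b\succeq I$ for $|\xi|\ge\rho'$. A large multiple of $b_0(|\xi|)$ will do, where $b_0$ is smooth and convex, vanishes on $[0,\rho]$, and has $b_0''=1$ on $[\rho',\infty)$. Since $\bar F$ is bounded, we can fix $k>0$ such that
$$\bar F+2k\nabla^2b\succeq aI\quad\text{on }\mathbb R^\nu\times\mathcal P.$$

Next, choose a smooth bounded $\phi$ on $[0,\infty)$, with slope in $[0,1]$, such that $\phi(t)=t$ for $t\le1+\max_{\Omega\times\mathcal P}|\Lambda\omega|_\Gamma$. Define $\operatorname{sat}(v)=\phi(|v|_\Gamma)v/|v|_\Gamma$, with $\operatorname{sat}(v)=v$ if $|v|_\Gamma=0$. This mapping is smooth in $(v,p)$. Moreover, $\Gamma^{1/2}\operatorname{sat}(v)$ is a bounded function of $\Gamma^{1/2}v$, whose Jacobian is symmetric with eigenvalues in $[0,1]$.

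The model has state $\chi=(\xi,\zeta)\in\mathbb R^\nu\times\mathbb R^d$ and equations
$$\begin{aligned}\dot\xi&=S\xi+\varepsilon\beta,\\ \dot\zeta&=U^\top\partial\kappa(\xi)S\xi+\varepsilon^{-1}(Du-e),\\ \psi&=g(\xi)+Ue,\end{aligned}\tag{13}$$
where
$$e=\zeta-U^\top g(\xi),\qquad v=\operatorname{col}(u,e),\qquad \beta=\Lambda^\top\Gamma\big(\operatorname{sat}(v)-\Lambda\xi\big)-k\nabla b(\xi).$$
If $d=0$, then $\zeta$ and $e$ are absent. The vector field is smooth and globally Lipschitz, and $|\beta|\le C(1+|\xi|)$.

At $\chi=q(\omega):=(\omega,U^\top\kappa(\omega))$ and $u=L\omega$, with $\omega\in\Omega$, we have $e=Du$, $v=\Lambda\omega$, $\beta=0$ and $\psi=\kappa(\omega)$. Hence $q$ solves the invariance equation, and the moment is $\kappa$.

*Step 3: a differential dissipation inequality.* Consider a family of solutions depending differentiably on $s\in[0,1]$, and denote $\partial/\partial s$ by a prime. Let $Y$ be given by Lemma 2 for $F$ and $\eta=a/2$. Set
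$$\mathcal W=\chi'^\top P\chi',\qquad P=\operatorname{diag}\big(\varepsilon^{-1}I+Y(\xi),\ \varepsilon I_d\big).$$
Let $n_v=(\operatorname{sat}(v))'-\Lambda\xi'$, so that $\beta'=\Lambda^\top\Gamma n_v-k\nabla^2b\,\xi'$. Since $|(\operatorname{sat}(v))'|_\Gamma\le|v'|_\Gamma$,
$$\frac d{dt}\frac{|\xi'|^2}{\varepsilon}=2\xi'^\top\beta'\le|v'|_\Gamma^2-|\Lambda\xi'|_\Gamma^2-|n_v|_\Gamma^2-2k\,\xi'^\top\nabla^2b\,\xi'.$$
Since $|\partial Y|\,|\beta|\le C$,
$$\begin{aligned}\frac d{dt}\xi'^\top Y\xi'&=\xi'^\top\big(\mathcal LY+\varepsilon\,\partial Y[\beta]\big)\xi'+2\varepsilon\xi'^\top Y\beta'\\&\le\xi'^\top\big(F-\bar F+\tfrac a2I\big)\xi'+C\varepsilon\big(|\xi'|^2+|n_v|_\Gamma^2\big).\end{aligned}$$
Since $\partial\kappa(\xi)S\xi$ is globally Lipschitz,
$$\frac d{dt}\varepsilon|\zeta'|^2\le2\zeta'^\top(Du'-e')+C\varepsilon|\chi'|^2.$$
We add the three inequalities and use $\xi'^\top F\xi'=|\Lambda\xi'|_\Gamma^2-|g'|^2$, together with (12) applied to $(u',g',e')$. This gives
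$$\dot{\mathcal W}\le w_\mu(u',\psi')-\tfrac a2|\xi'|^2-|n_v|_\Gamma^2+C\varepsilon\big(|\chi'|^2+|n_v|_\Gamma^2\big).$$
Since $\zeta'=U^\top\psi'$, we have $w_\mu(u',\psi')\le w(u',\psi')-c|\zeta'|^2$. We can therefore fix $\varepsilon$ so small that
$$\dot{\mathcal W}\le w(u',\psi')-c|\chi'|^2,\qquad a_1I\preceq P\preceq a_2I,\tag{14}$$
for some constants $a_1,a_2>0$.

*Step 4: integration along paths.* This step is standard; see [17], [18]. Let $V(\chi_1,\chi_2)$ be the infimum of $\int_0^1\gamma'^\top P(\gamma)\gamma'\,ds$ over $C^1$ paths $\gamma$ from $\chi_2$ to $\chi_1$. Then $a_1|\Delta\chi|^2\le V\le a_2|\Delta\chi|^2$.

Take two solutions and a path $\gamma$ joining their states at time $t_1$. Let $\chi(t,s)$ be the solution from $\gamma(s)$ with input $u_2+s\Delta u$. Here $u'=\Delta u$ does not depend on $s$, and $w$ is concave in $y$. Integrating (14) and applying Jensen's inequality gives
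$$V(\chi_1(t_2),\chi_2(t_2))\le\int_0^1\gamma'^\top P(\gamma)\gamma'\,ds+\int_{t_1}^{t_2}\big(w(\Delta u,\Delta\psi)-c|\Delta\chi|^2\big)\,dt.$$
Taking the infimum over $\gamma$ proves statement 1. If $\Delta u=0$, then (14) gives $\dot{\mathcal W}\le-(c/a_2)\mathcal W$. Thus $V$ decays exponentially, which proves statement 2. Statement 3 follows by taking $\chi_2=q(\omega)$. ∎

### C. Optimality of the Order

The additional states in (13) cannot be avoided in general. The next result includes incremental passivity, for which $\mathcal Q=0$, $\mathcal S=I/2$ and $\mathcal R=0$.

**Theorem 6.** Suppose Assumptions 1 and 3 hold, with $S\ne0$ and $\operatorname{rank}L=m$. Let the supply rate be independent of $p$, with $\mathcal R=0$ and $\operatorname{rank}\mathcal S=m$. Then there is a mapping in $\mathcal K$ with positive incremental margin such that every model that has this moment and is incrementally dissipative with a regular storage has order at least $\nu+m$.

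*Proof.* We first treat $w=u^\top y$.

*Step 1: a moment that is constant on an open set.* Choose $\omega_0$ in the interior of $\Omega$ with $S\omega_0\ne0$. Let $\varphi$ be smooth, supported in the open unit ball, and equal to one near the origin. For small $\ell>0$, define
$$\kappa(\omega)=L\omega-\varphi\big((\omega-\omega_0)/\ell\big)L(\omega-\omega_0).$$
Then $\kappa=L\omega_0$ on an open set $\mathcal U\subset\Omega$, and $\kappa=L\omega$ outside the ball $\mathcal B$ of radius $\ell$ about $\omega_0$. Moreover, $\partial\kappa$ is bounded uniformly in $\ell$.

If $\theta_1\omega$ and $\theta\omega$ both lie in $\mathcal B$, then $|\theta\theta_1^{-1}\omega_0-\omega_0|\le2\ell$. For every $\omega$, the measure of $\{\theta:\theta\omega\in\mathcal B\}$ is therefore at most that of $\{\theta:|\theta\omega_0-\omega_0|\le2\ell\}$. As $\ell\to0$, the latter tends to the measure of the stabiliser of $\omega_0$. This is zero, since the orbit of $\omega_0$ is infinite and so the stabiliser has infinitely many cosets. By (4), for small $\ell$,
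$$\int_{\mathbb T}(L\theta z)^\top\partial\kappa(\theta\omega)\theta z\,d\theta\ge\tfrac12|z|^2,\qquad\omega\in\Omega.$$
Integration along segments gives $\alpha_\Delta(\kappa)\ge1/2$.

Now let $\dot\chi=\bar f(\chi,u)$, $\psi=\bar h(\chi)$ be an incrementally passive model of order $\bar n$, with moment $\kappa=\bar h\circ q$ and regular storage $V$. In particular, $V(\chi,\chi)=0$ and $V\ge c|\Delta\chi|^2$.

*Step 2: the model is affine in the input.* Fix $\chi$ and $u_a,u_b,v\in\mathbb R^m$. Let $z_j=\bar f(\chi,u_j+v)-\bar f(\chi,u_j)$ for $j\in\{a,b\}$. Start two solutions at $\chi$. Apply the pair of inputs $(u_a+v,u_a)$ on $[0,t)$ and the pair $(u_b,u_b+v)$ on $[t,2t]$. Up to $o(t)$, the difference $\Delta\chi$ moves linearly from $0$ to $tz_a$ and then to $t(z_a-z_b)$. Divide the dissipation inequalities on $[0,t]$ and $[0,2t]$ by $t^2$, and let $t\to0$. We obtain
$$c|z_a|^2\le\tfrac12v^\top\partial\bar h(\chi)z_a,\qquad c|z_a-z_b|^2\le\tfrac12v^\top\partial\bar h(\chi)(z_b-z_a).$$
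Adding the second inequality to its counterpart with $u_a$ and $u_b$ exchanged gives $z_a=z_b$. Hence $\bar f=f_0(\chi)+B(\chi)u$. With $J=\partial\bar h\,B$, the first inequality becomes
$$c|B(\chi)v|^2\le\tfrac12v^\top J(\chi)v.\tag{15}$$

*Step 3: $J$ is constant.* Fix $\chi_1,\chi_2$. Along any pair of solutions from these states,
$$\int_0^T\Delta u^\top\Delta\psi\,dt\ge-V(\chi_1,\chi_2).\tag{16}$$
Apply the inputs $\lambda u_i(\lambda t)$ on $[0,T/\lambda]$, rescale time, and let $\lambda\to\infty$. By continuous dependence on parameters, (16) also holds for solutions of $\dot\chi=B(\chi)u$ defined on $[0,T]$.

For this driftless system take $u_i=v_i\dot s_i$, where $v_1,v_2\in\mathbb R^m$ and $(s_1,s_2)$ starts at the origin and traverses the boundary of a small square with a vertex there. The $i$-th state moves along the flow of $Bv_i$, so its output is a function $\psi_i(s_i)$. Each circuit contributes
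$$\oint(v_1\,ds_1-v_2\,ds_2)^\top\big(\psi_1(s_1)-\psi_2(s_2)\big)$$
to (16). The circuit can be repeated arbitrarily often in either direction, so this integral is zero. Applying Green's theorem and shrinking the square gives
$$v_1^\top J(\chi_2)v_2=v_2^\top J(\chi_1)v_1.$$
Thus $J(\chi_2)=J(\chi_1)^\top$ for all $\chi_1,\chi_2$, and $J$ is constant.

*Step 4: $J$ is invertible.* If $Jv=0$, then $Bv\equiv0$ by (15). The pair of constant inputs $(\lambda v,0)$ then produces solutions that do not depend on $\lambda\in\mathbb R$. By (16), $v^\top\Delta\psi\equiv0$, so $v^\top\bar h$ and $v^\top\kappa$ are constant. Since $\kappa=L\omega$ near the origin and $\operatorname{rank}L=m$, we obtain $v=0$.

*Step 5: dimension count.* By Step 4, $\partial\bar h$ has rank $m$ everywhere. Hence $\mathcal Z=\bar h^{-1}(L\omega_0)$ is a manifold of dimension $\bar n-m$, and it contains $q(\mathcal U)$.

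For $\omega\in\mathcal U$ and small $t$, the solution $\chi(t)=q(e^{St}\omega)$ has a constant output. Its input therefore satisfies
$$Le^{St}\omega=-J^{-1}\partial\bar h(\chi(t))f_0(\chi(t)).$$
Substituting this into the state equation gives a smooth autonomous equation for $\chi$. Thus $q(\omega)$ determines $Le^{St}\omega$ for small $t$, and so it determines $\omega$ by observability. The mapping $q:\mathcal U\to\mathcal Z$ is continuous and injective. Invariance of domain gives $\nu\le\bar n-m$.

*Step 6: general supply rates.* Take the moment $t\,\mathcal S^\top(\mathcal S\mathcal S^\top)^{-1}\kappa$. Its incremental margin is at least $t-Ct^2$, which is positive for small $t>0$. Since $\mathcal Q\preceq0$ and $\mathcal R=0$, any incrementally dissipative model with this moment is incrementally passive for the output $\mathcal S\psi/t$, with storage $V/(2t)$ and moment $\kappa$. Steps 2–5 then apply. ∎

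By Theorem 5, the moment in Theorem 6 is that of a contracting, strictly incrementally dissipative system. No choice of $\delta$ in (8) preserves incremental dissipativity with a regular storage for this system, although Theorem 3 preserves its dissipativity.

### D. Data-Driven Dissipativity-Preserving Reduction

Equip $\mathcal K$ with the norm $\|\kappa\|=\max_{\Omega\times\mathcal P}|\partial\kappa|$, so that $|\kappa|\le\rho\|\kappa\|$. Suppose we have finitely many samples $(\omega_j,p_j,y_j)\in\Omega\times\mathcal P\times\mathbb R^r$ with
$$|y_j-\kappa(\omega_j,p_j)|\le\bar e,$$
where $\bar e$ accounts for transients and noise.

As in [3], [7], let $\tilde\kappa$ be the least-squares fit in the span $\mathcal K_N\subset\mathcal K$ of $N$ basis functions, and assume that the regression matrix has full column rank. Let $\ell_N$ be the norm of the linear map $(y_j)\mapsto\tilde\kappa$, from $\max_j|y_j|$ to $\|\cdot\|$. Define
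$$\epsilon_N=(1+\rho\ell_N)\operatorname{dist}(\kappa,\mathcal K_N)+\ell_N\bar e.$$

The margin of $\tilde\kappa$ may be negative, in which case we correct the estimate.

**Assumption 4.** $\mathcal R+\mathcal S\mathcal S^\top\succ0$ on $\mathcal P$.

This holds for passivity and for any positive $L_2$-gain. Fix $t>0$ with $t|\mathcal Q|\le1$ on $\mathcal P$, and let $\kappa_0=t\mathcal S^\top L\omega$. For some $\alpha_0>0$,
$$w(u,t\mathcal S^\top u)\ge u^\top(\mathcal R+t\mathcal S\mathcal S^\top)u\ge\alpha_0|u|^2,$$
so both margins of $\kappa_0$ are at least $\alpha_0$. Let $\alpha_\star$ denote either margin, choose $a\in(0,\alpha_0/2]$, and set
$$\hat\kappa=(1-\vartheta)\tilde\kappa+\vartheta\kappa_0,\qquad \vartheta=\begin{cases}0,&\alpha_\star(\tilde\kappa)\ge a,\\[2pt] \dfrac{a-\alpha_\star(\tilde\kappa)}{\alpha_0-\alpha_\star(\tilde\kappa)},&\text{otherwise.}\end{cases}$$

**Theorem 7.** Suppose Assumptions 1–4 hold and the regression matrix has full column rank.

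1. For any values of the $y_j$, we have $\alpha_\star(\hat\kappa)\ge a$. Hence Theorem 3 (if $\alpha_\star=\alpha$) or Theorem 5 (if $\alpha_\star=\alpha_\Delta$) applies to $\hat\kappa$.
2. If $\epsilon_N\le1$, then
$$\|\hat\kappa-\kappa\|\le C\big(\epsilon_N+\max\{0,a-\alpha_\star(\kappa)\}\big),$$
where $C$ does not depend on the samples, the basis or $a$.

*Proof.* Since $\mathcal Q\preceq0$, the functional $\alpha_\star$ is an infimum of concave functionals and is therefore concave. This gives statement 1.

Let $\kappa_N$ be a best approximation of $\kappa$ in $\mathcal K_N$. The least-squares map reproduces $\kappa_N$, so
$$\|\tilde\kappa-\kappa_N\|\le\ell_N\big(\rho\|\kappa-\kappa_N\|+\bar e\big),$$
and hence $\|\tilde\kappa-\kappa\|\le\epsilon_N$. Expanding (6) and using $\epsilon_N\le1$ gives $\alpha_\star(\tilde\kappa)\ge\alpha_\star(\kappa)-C\epsilon_N$. Therefore
$$\vartheta\le\frac2{\alpha_0}\big(\max\{0,a-\alpha_\star(\kappa)\}+C\epsilon_N\big).$$
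Statement 2 follows from $\|\hat\kappa-\kappa\|\le\epsilon_N+\vartheta\|\kappa_0-\kappa\|$. ∎

**Remark 2.** If system (1) is merely dissipative, or merely incrementally dissipative, Lemma 1 bounds the corresponding moment error by $C(\epsilon_N+a)$. A zero margin thus costs only an arbitrarily small additional error in the moment, while stability and dissipativity remain exact.

### E. Illustration of the Results

Identify $\mathbb R^2$ with $\mathbb C$, and let $S\omega=\iota\omega$ and $L\omega=\sqrt2\operatorname{Re}\omega$, so that (4) holds. Consider a moment with third-harmonic distortion,
$$\kappa(\omega,p)=\sqrt2\operatorname{Re}\omega+p\operatorname{Re}\omega^3,\qquad |p|\le\bar p.$$
The third harmonic is orthogonal to the input. For the supply $uy$, we therefore have $\alpha=\alpha_\Delta=1$ for all $\bar p$ and $\rho$. However large the distortion, this moment is matched globally by a passive model with two states and by an incrementally passive model with three states.

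For the supply $\gamma^2u^2-y^2$, the same orthogonality and $\sup_\Omega|\omega_1^3-\omega_2^3|/|\Delta\omega|=3\rho^2$ give
$$\alpha=\gamma^2-1-\tfrac12\bar p^2\rho^4,\qquad \alpha_\Delta=\gamma^2-1-\tfrac92\bar p^2\rho^4.$$
By Lemma 1, no system of any order with this moment admits a bound on the $L_2$-gain over $\mathcal P$ below $(1+\bar p^2\rho^4/2)^{1/2}$. For the incremental gain, the threshold is $(1+9\bar p^2\rho^4/2)^{1/2}$. By Theorems 3 and 5, every larger bound is achieved with two states.

## IV. Conclusion

For quasi-periodic linear generators and supply rates with $\mathcal Q\preceq0$ and $\mathcal R\succeq0$, the mean steady-state supply decides, except at zero margin, whether a smooth nonlinear parametric moment has a globally stable dissipative realisation. A positive margin gives a model of order $\nu$, and a positive incremental margin gives an incrementally dissipative model of order $\nu+d$. Both are built from the moment alone. The latter order is optimal in the setting of Theorem 6, which includes incremental passivity. Its optimality when $\mathcal R\succ0$ and $\mathcal S\ne0$ remains open, as does the extension to nonlinear signal generators.

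## References

[1] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[2] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, no. 10, pp. 2321–2336, 2010.

[3] G. Scarciotti and A. Astolfi, "Data-driven model reduction by moment matching for linear and nonlinear systems," *Automatica*, vol. 79, pp. 340–351, 2017.

[4] A. C. Antoulas, "A new result on passivity preserving model reduction," *Syst. Control Lett.*, vol. 54, pp. 361–374, 2005.

[5] P. Benner, P. Goyal, and P. Van Dooren, "Parameterized interpolation of passive systems," *SIAM J. Matrix Anal. Appl.*, vol. 45, no. 2, pp. 1035–1053, 2024.

[6] T. C. Ionescu and A. Astolfi, "Families of moment matching based, structure preserving approximations for linear port Hamiltonian systems," *Automatica*, vol. 49, 2013.

[7] H. Zhang, J. Mao, M. F. Shakib, and G. Scarciotti, "Data-driven model reduction by moment matching for linear and nonlinear parametric systems," arXiv:2506.10866, 2025.

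[8] T. C. Ionescu and A. Astolfi, "Moment matching for nonlinear port Hamiltonian and gradient systems," in *Proc. IFAC Symp. Nonlinear Control Systems*, 2013.

[9] M. F. Shakib, G. Scarciotti, A. Y. Pogromsky, A. Pavlov, and N. van de Wouw, "Model reduction by moment matching with preservation of global stability for a class of nonlinear models," *Automatica*, vol. 157, 2023.

[10] C. Doebeli, A. Astolfi, D. Kalise, A. Moreschini, G. Scarciotti, and J. Simard, "A polynomial approximation scheme for nonlinear model reduction by moment matching," arXiv:2412.13371, 2024.

[11] R. Padhi and S. Gugercin, "Beyond linear subspaces: Nonlinear moment matching meets quadratic manifolds," arXiv:2608.19486, 2026.

[12] H. Park, H. Jang, A. Astolfi, H. Shim, and J. G. Lee, "Nonlinear moments as equivalence classes: A Lyapunov–Perron approach to the invariance equation," arXiv:2611.28528, 2026.

[13] A. Moreschini and M. Scandella, "Frequency response of nonlinear systems: Notions, analysis, and graphical representation," arXiv:2604.13842, 2026.

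[14] R. Sepulchre, T. Chaffey, and F. Forni, "On the incremental form of dissipativity," arXiv:2208.04879, 2022.

[15] H. J. van Waarde and R. Sepulchre, "Kernel-based models for system analysis," arXiv:2110.11735, 2021.

[16] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[17] F. Forni and R. Sepulchre, "On differentially dissipative dynamical systems," in *Proc. IFAC Symp. Nonlinear Control Systems*, 2013.

[18] C. Verhoek, P. J. W. Koelewijn, S. Haesaert, and R. Tóth, "Convex incremental dissipativity analysis of nonlinear systems," *Automatica*, vol. 150, 2023.
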